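# Federated LoRA with Harmonic Stepsizes: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) proved that federated low-rank adaptation (LoRA) with harmonic stepsizes drives the minimum squared factor-gradient norm to zero at rate $O(1/\log T)$, with no assumed bound on the factors. We give a short, self-contained proof, with the same constant and for every stepsize that the original theorem admits. The key fact is that, while the loss is bounded, the LoRA gradient is at most linear in the factor norm. Round $t$ therefore multiplies that norm by at most $1+1/(9(t+1))$, and this growth is slow enough for the ordinary descent lemma to suffice. The argument also recovers the companion $O(T^{-2/3})$ theorem, and it shows that the logarithmic rate needs no heterogeneity assumption.

## 1 Introduction

LoRA (Hu et al., 2021) fine-tunes a frozen model through a low-rank update $BA$. In its basic federated form, each client takes several gradient steps on both factors, and the server averages each factor as in FedAvg (McMahan et al., 2017).

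The analysis of this method faces a circularity. Curvature and client disagreement both grow with the factors, so descent requires a bound on the factors, and that bound must itself come from descent. Anonymous (2026, Theorem 3.8) resolved this for harmonic stepsizes. Their proof uses seven lemmas, beginning with a quartic descent inequality imported from Mu & Klabjan (2025). It carries a negative update-norm term through the one-round estimate and converts the accumulated terms into a logarithmic bound on the squared factor norm. This raises a question: *how little do we need to know about the factors to obtain the rate?*

The crude bound $\|V_t\|\le\|V_0\|(t+1)^{1/6}$ on the pair $V_t=(B_t,A_t)$ is enough, and it can be checked one round at a time. Our contributions are:

- We prove the harmonic-stepsize theorem in its complete quantitative form from three short lemmas and an induction on this bound.
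- We deduce the constant-stepsize theorem of Anonymous (2026, Theorem 3.10) from two of those lemmas.
- We show that the $O(1/\log T)$ rate holds without bounded gradient dissimilarity, for a stepsize determined by $L$ and the initial data.

## 2 Related Work

**Convergence of federated LoRA.** Both rates are due to Anonymous (2026), whose proof of the harmonic-stepsize theorem is the only one we know. We keep its outer frame of a one-round inequality, an induction and a telescoping sum. We replace its control of the trajectory and shorten the one-round analysis. Section 3.4 compares the two proofs.

**Convergence of centralized LoRA.** Mu & Klabjan (2025) treat the factors as one variable and obtain an $O(1/\log T)$ rate with adaptive stepsizes. Wang et al. (2026) improve it to $O(T^{-1/2})$. They also use smoothness on a ball, of which Lemma 3.5 is a variant, and they bound the weight-space gradient by the loss gap. Shou & Lei (2026) analyze LoRA-SGD by an induction on the factor norms. None of these three papers treats local steps. The fact that freezing one factor preserves smoothness, which we use in Lemma 3.4, underlies the method of Malinovsky et al. (2024).

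**Inexact gradients and self-bounding.** Viewing a cycle of steps as one gradient step with an error is classical (Bertsekas & Tsitsiklis, 2000) and is standard for client drift (Karimireddy et al., 2020). Bounding a gradient by a loss gap is the self-bounding property of smooth functions (Srebro et al., 2010). Li et al. (2023) use such bounds to control trajectories without global smoothness. Our step is to combine these tools into a multiplicative recursion for the federated factor norm.

## 3 Theoretical Analysis

Matrix norms are Frobenius norms throughout.

### 3.1 Problem formulation and assumptions

Client $i\in[N]$ has a loss $F_i:\mathbb R^{d_1\times d_2}\to\mathbb R$, and $F=\frac1N\sum_iF_i$. For $V=(B,A)\in\mathbb R^{d_1\times r}\times\mathbb R^{r\times d_2}$, put
$$\|V\|^2=\|B\|^2+\|A\|^2,\qquad g(V)=BA,\qquad J_i(V)=F_i(g(V)),\qquad J(V)=F(g(V)).$$
Round $t$ consists of $K\ge1$ local steps of size $\eta_t>0$, followed by averaging:
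$$V^i_{t,0}=V_t,\qquad V^i_{t,k+1}=V^i_{t,k}-\eta_t\nabla J_i(V^i_{t,k}),\qquad V_{t+1}=\frac1N\sum_iV^i_{t,K}.$$
We write $h_t=K\eta_t$ and $\sigma_t^2=\frac1N\sum_i\|\nabla F_i(g(V_t))-\nabla F(g(V_t))\|^2$.

**Assumption 3.1 (Smoothness).** Every $\nabla F_i$ exists and is $L$-Lipschitz.

**Assumption 3.2 (Lower bound).** $J\ge J^\star$ for some $J^\star\in\mathbb R$. Any lower bound for $F$ will do.

**Assumption 3.3 (Heterogeneity).** $\sigma_t\le\sigma_g$ at every server iterate.

The initial data enter through
$$R_0=\|V_0\|,\qquad G_0=\max_i\|\nabla F_i(g(V_0))\|,\qquad E=J(V_0)-J^\star+1,\qquad \lambda_0=G_0+8LR_0^2.$$

### 3.2 The factor gradient

For $M\in\mathbb R^{d_1\times d_2}$, define the bilinear product $M\diamond V=(MA^\top,B^\top M)$. The chain rule and submultiplicativity give
$$\nabla J_i(V)=\nabla F_i(g(V))\diamond V,\qquad \|M\diamond V\|\le\|M\|\,\|V\|.\tag{1}$$

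The only outside result we use is the textbook descent lemma (Nesterov, 2004, Lemma 1.2.3), applied along a segment. If $\nabla\varphi$ is $\lambda$-Lipschitz on the segment from $x$ to $x-hd$, where $h>0$ and $h\lambda\le1$, then
$$\begin{aligned}\varphi(x-hd)&\le\varphi(x)-h\langle\nabla\varphi(x),d\rangle+\tfrac h2\|d\|^2\\&=\varphi(x)-\tfrac h2\|\nabla\varphi(x)\|^2+\tfrac h2\|d-\nabla\varphi(x)\|^2.\end{aligned}\tag{2}$$

### 3.3 Main results

We state the results in three steps. Appendix A contains all proofs.

**Step 1: Size and variation of the gradient.** Although $J$ need not be globally smooth, it is globally smooth in each factor separately. This gives the inequality that drives the proof.

**Lemma 3.4 (Linear gradient growth).** *Under Assumptions 3.1 and 3.2, every $V$ satisfies*
$$\|\nabla J(V)\|^2\le2L\,(J(V)-J^\star)\,\|V\|^2.$$

**Lemma 3.5 (Smoothness on a ball).** *Under Assumption 3.1, suppose some point $Z$ has $\|Z\|\le\rho$ and $\max_i\|\nabla F_i(g(Z))\|\le G$. Then, on the ball $\|V\|\le2\rho$, we have $\|\nabla F_i(g(V))\|\le G+4L\rho^2$, and every $\nabla J_i$ is $(G+8L\rho^2)$-Lipschitz.*

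**Step 2: One round.** With a small stepsize, no client's gradient norm more than doubles during a round. The round is then close to a single gradient step on $J$.

**Lemma 3.6 (One round).** *Suppose $\|V_t\|\le\rho$, every $\nabla J_i$ is $\lambda$-Lipschitz on the ball $\|V\|\le2\rho$, and $h_t\lambda\le\frac12$. Then*
$$\|V_{t+1}-V_t\|\le\tfrac32h_t\|\nabla J(V_t)\|+h_t^2\lambda\sigma_t\rho,\tag{3}$$
$$J(V_{t+1})\le J(V_t)-\tfrac14h_t\|\nabla J(V_t)\|^2+h_t^3\lambda^2\sigma_t^2\rho^2.\tag{4}$$

**Step 3: Convergence.** If $\rho$ grows like $t^{1/6}$, then $\lambda$ grows like $t^{1/3}$. For harmonic stepsizes the last term of (4) is then $O(t^{-2})$, so the loss stays bounded. Lemma 3.4 and (3) in turn keep the growth of the factors within $t^{1/6}$.

**Theorem 3.7 (Harmonic stepsizes).** *Let Assumptions 3.1–3.3 hold, and take $\eta_t=\gamma/(K(t+1))$, where $\gamma>0$ satisfies*
$$\gamma\lambda_0\le\tfrac12,\qquad \gamma^3\lambda_0^2\sigma_g^2R_0^2\le\tfrac14,\qquad 3\gamma\sqrt{LE}+\gamma^2\lambda_0\sigma_g\le\tfrac19.\tag{5}$$
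*Then, for every $T\ge1$,*
$$\min_{0\le t<T}\|\nabla J(V_t)\|^2\le\frac{4E}{\gamma\log(T+1)}.\tag{6}$$
*In particular, (5) holds for $\gamma=\gamma_0/(1+\sigma_g)$ whenever*
$$0<\gamma_0\le\min\{1,\ (60M_\Lambda)^{-1/2},\ (1020M_\Lambda M_V)^{-1/3}\},\tag{7}$$
*where $M_V=2R_0^2+8E$ and $M_\Lambda=288L^2M_V^2+8\big(G_0+L(M_V+R_0^2)\big)^2$. If $M_\Lambda=0$, then (5) holds for every $\gamma>0$.*

The bound (6) on the range (7) is exactly the complete statement of Theorem 3.8 in Anonymous (2026, Appendix A.4.2), including its $O((1+\sigma_g)/\log(T+1))$ dependence on heterogeneity. The constants $M_V$ and $M_\Lambda$ are needed only for this comparison.

**Theorem 3.8 (Constant stepsize).** *Let Assumptions 3.1–3.3 hold. Suppose $\|V_t\|^2\le B_V$ and $\max_i\|\nabla F_i(g(V_t))\|\le B_G$ for $0\le t<T$, and put $\Lambda=288L^2B_V^2+8B_G^2$. If $h_t=h$ is constant and $60h^2\Lambda\le1$, then*
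$$\min_{0\le t<T}\|\nabla J(V_t)\|^2\le\frac{4(J(V_0)-J^\star)}{hT}+2h^2\Lambda B_V\sigma_g^2.$$

This is Theorem 3.10 of Anonymous (2026), with $2$ in place of $240$. When $B_V$ and $B_G$ do not depend on $T$, taking $h=\gamma T^{-1/3}$ with $60\gamma^2\Lambda\le1$ gives the rate $O((1+\sigma_g^2)T^{-2/3})$.

### 3.4 Additional discussion

**What the proof removes.** The numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | This proof |
|---|---|---|
| Descent | Imported quartic inequality, then absorption of its higher-order terms (Lemmas 3.4, 3.7) | Ordinary descent lemma on a ball |
| Local steps | A Grönwall recursion for stability, a second recursion for mean-square drift, and a drift-penalty bound (Lemmas A.3, 3.6, A.7) | One induction using the triangle inequality |
| Factor growth | Accumulated negative update-norm terms and weighted Cauchy–Schwarz over the whole history | A one-round multiplicative bound |
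| Total error | $\sum_n(2+\log n)^3/n^3$ | $\sum_n1/n^2$ |

**Logarithmic growth.** The original proof also shows $\|V_t\|^2=O(\log t)$. We do not need this, but it follows afterwards. Summing (3), and applying Cauchy–Schwarz with (10) below, gives for $t\ge1$
$$\|V_t\|\le R_0+\tfrac32\Big(4E\sum_{s<t}h_s\Big)^{1/2}+\gamma^2\lambda_0\sigma_gR_0\sum_{n\ge1}n^{-3/2}\le\tfrac43R_0+3\sqrt{\gamma E(1+\log t)}.$$

**Unbounded heterogeneity.** Smoothness already limits how quickly the clients can come to disagree, and the proof has enough slack to tolerate that growth.

**Corollary 3.9.** *Under Assumptions 3.1 and 3.2 alone, the stepsizes $\eta_t=\gamma/(K(t+1))$ give (6) whenever $\gamma>0$ satisfies (5) with $\lambda_0$ in place of $\sigma_g$.*

## 4 Conclusion

Bounded loss makes the LoRA gradient at most linear in the factors, so small harmonic steps enlarge the factors by at most a small power of $t$. This reduces the convergence of federated LoRA to the standard analysis of inexact gradient descent. Like the original theorem, our results concern full-batch gradients and full participation.

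## A Proofs for the Theoretical Analysis

### A.1 Size and variation of the gradient

**Proof of Lemma 3.4.** Fix $A$. The gradient $\nabla_BJ=\nabla F(BA)A^\top$ is globally $L\|A\|^2$-Lipschitz in $B$. Apply (2) in the variable $B$ with $d=\nabla_BJ(V)$. Since $J\ge J^\star$, we get $\|\nabla_BJ(V)\|^2\le2(J(V)-J^\star)/h$ whenever $1/h>L\|A\|^2$. Hence
$$\|\nabla_BJ(V)\|^2\le2L\|A\|^2(J(V)-J^\star).$$
Exchange the roles of the factors and add the two bounds. ∎

**Proof of Lemma 3.5.** On the ball, $\|g(V)\|\le\frac12\|V\|^2\le2\rho^2$. Thus $\|g(V)-g(Z)\|\le4\rho^2$, which gives the first claim. The derivative of $g$ at $V$ sends $(X,Y)$ to $XA+BY$, so its operator norm is at most $\|V\|$, and $g$ is $2\rho$-Lipschitz on the ball. For $U,V$ in the ball, (1) now gives
$$\begin{aligned}\|\nabla J_i(U)-\nabla J_i(V)\|&\le\|\nabla F_i(g(U))-\nabla F_i(g(V))\|\,\|U\|+\|\nabla F_i(g(V))\|\,\|U-V\|\\&\le(4L\rho^2+G+4L\rho^2)\,\|U-V\|.\qquad∎\end{aligned}$$

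### A.2 One round

**Proof of Lemma 3.6.** Write $h=h_t$, $\eta=\eta_t$ and $a_i=\|\nabla J_i(V_t)\|$. Since $\nabla J_i(0)=0$, we have $a_i\le\lambda\rho$. We claim that
$$\|V^i_{t,k}-V_t\|\le2k\eta a_i\qquad(0\le k\le K).$$
This is clear for $k=0$. If it holds for $k$, then $V^i_{t,k}$ lies in the ball, because $2k\eta a_i\le2h\lambda\rho\le\rho$. Therefore
$$\|\nabla J_i(V^i_{t,k})-\nabla J_i(V_t)\|\le2k\eta\lambda a_i\le a_i.\tag{8}$$
The next step thus has length at most $2\eta a_i$, which proves the claim. By convexity, $V_{t+1}$ also lies in the ball.

We have $V_{t+1}=V_t-hd$, where $d$ is the mean of the $NK$ gradients $\nabla J_i(V^i_{t,k})$ with $0\le k<K$. The mean of $2k\eta$ over these $k$ is at most $h$. By (1) and Cauchy–Schwarz, the mean of the $a_i$ is at most $\|\nabla J(V_t)\|+\sigma_t\rho$. Averaging the first inequality of (8) therefore gives
$$\|d-\nabla J(V_t)\|\le h\lambda\big(\|\nabla J(V_t)\|+\sigma_t\rho\big)\le\tfrac12\|\nabla J(V_t)\|+h\lambda\sigma_t\rho.\tag{9}$$
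The triangle inequality yields (3). Inserting (9) into (2) with $\varphi=J$, and using $(x+y)^2\le2x^2+2y^2$, yields (4). ∎

### A.3 The logarithmic rate

**Proof of Theorem 3.7.** Put $\rho_t=R_0(t+1)^{1/6}$ and $\lambda_t=\lambda_0(t+1)^{1/3}\ge G_0+8L\rho_t^2$. By Lemma 3.5 with $Z=V_0$, every $\nabla J_i$ is $\lambda_t$-Lipschitz on the ball of radius $2\rho_t$. Also $h_t\lambda_t\le\gamma\lambda_0\le\frac12$. So Lemma 3.6 applies in any round with $\|V_t\|\le\rho_t$.

*Induction.* We show that $\|V_t\|\le\rho_t$ for all $t$. This holds for $t=0$, so suppose it holds up to $t$. In each round $s<t$, the last term of (4) is at most
$$\frac{\gamma^3\lambda_0^2\sigma_g^2R_0^2}{(s+1)^2}\le\frac1{4(s+1)^2}.$$
These terms sum to less than $1$, so
$$J(V_t)-J^\star+\frac14\sum_{s<t}h_s\|\nabla J(V_s)\|^2\le E.\tag{10}$$
Lemma 3.4 then gives $\|\nabla J(V_t)\|\le\sqrt{2LE}\,\rho_t$. By (3) and (5),
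$$\|V_{t+1}\|\le\rho_t\Big(1+\frac{3\gamma\sqrt{LE}+\gamma^2\lambda_0\sigma_g}{t+1}\Big)\le\rho_t\Big(1+\frac1{9(t+1)}\Big)\le\rho_{t+1}.$$
The last step uses $(1+u/9)^6\le1+u$ on $[0,1]$, which follows from convexity and $(10/9)^6<2$. The induction is complete.

*The rate.* Inequality (10) now holds at $t=T$. Since $J(V_T)\ge J^\star$ and $\sum_{s<T}h_s\ge\gamma\log(T+1)$, it gives (6).

*The range (7).* If $M_\Lambda=0$, then $L=G_0=\lambda_0=0$ and (5) is trivial. Otherwise, $M_V\ge2R_0^2$ gives $\lambda_0^2\le2G_0^2+32L^2M_V^2\le M_\Lambda/4$. Using $\gamma\le\gamma_0\le1$, $\gamma\sigma_g\le\gamma_0$ and $E\le M_V/8$, we find
$$\gamma_0\lambda_0\le\frac1{\sqrt{240}}<\frac1{15},\qquad \gamma^3\lambda_0^2\sigma_g^2R_0^2\le\frac{\gamma_0^3M_\Lambda M_V}8<\frac14,$$
$$\gamma^2LE\le\frac{\gamma_0LM_V}8\le\frac1{8\sqrt{60\cdot288}}<\frac1{32^2}.$$
The first two conditions of (5) follow. Since $\sigma_g/(1+\sigma_g)^2\le\frac14$, the left side of the third is at most $\frac3{32}+\frac1{60}<\frac19$. ∎

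### A.4 The two further results

**Proof of Theorem 3.8.** Put $\rho=\sqrt{B_V}$ and $\lambda=B_G+8LB_V$. Then $\lambda^2\le2B_G^2+128L^2B_V^2\le\Lambda/2$, so $h\lambda\le\frac12$. By Lemma 3.5 with $Z=V_t$, Lemma 3.6 applies in every round $t<T$. Sum (4) over these rounds, use $J(V_T)\ge J^\star$, and divide by $hT/4$. ∎

**Proof of Corollary 3.9.** Repeat the induction of Section A.3. A variance is at most the second moment, so the first claim of Lemma 3.5 gives $\sigma_s\le\lambda_s$ whenever $\|V_s\|\le\rho_s$. This replaces Assumption 3.3 in the two places where it was used.

First, the last term of (4) is at most $\gamma^3\lambda_0^4R_0^2(s+1)^{-4/3}\le\frac14(s+1)^{-4/3}$. Since $\sum_{n\ge1}n^{-4/3}\le4$, inequality (10) still holds.

Second, the last term of (3) is at most $h_t^2\lambda_t^2\rho_t\le\gamma^2\lambda_0^2\rho_t/(t+1)$. This is the bound used before, with $\lambda_0$ in place of $\sigma_g$. The induction closes as before, and (6) follows. ∎
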